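# On the empirical and the population discrepancy in recovering the Radon–Nikodym derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation of the Radon–Nikodym derivative $dq/dp$ can be checked by substituting it into the kernel equation for the derivative, or into the empirical version of that equation. We ask whether both discrepancies can be small, and show that for derivatives of low smoothness they cannot. Either one alone can be brought to the level of the sampling noise. However, if the smaller is bounded by $u$ and the larger by $v$, then every estimator based on $N$ observations from $p$ obeys $u^\theta v\gtrsim 1/N$ in the worst case, where $\theta\in(0,2]$ is determined by the source conditions. In the range $\text{noise level}\le u\le v\lesssim1/\log N$ this bound is sharp. Tikhonov regularization attains one branch of it, and a one-pass scheme attains the other. Without smoothness assumptions, the best common rate is $N^{-1/3}$. We deduce that for $\theta>1$ the classical regularization schemes miss the optimal population rate under every parameter choice rule. Nyström subsampling preserves our upper bounds up to a factor $\sqrt{\log N}$.

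## 1 Introduction

The Radon–Nikodym derivative $\beta=dq/dp$ is used as a weight that turns averages over $p$ into averages over $q$. Kernel methods recover it from a sample of size $N$ from $p$ and a sample of size $M$ from $q$ by regularizing a linear equation [11, 18]. Their errors are usually measured in a reproducing kernel Hilbert space (RKHS) or in $L_2$; see [13, 18, 20].

Myleiko and Solodky [16] combine Tikhonov regularization with Nyström subsampling. When $\beta$ lies outside the RKHS, they also bound a weaker quantity, the norm of the residual of the equation. We call it the *population discrepancy*. It is the largest bias, over the unit ball of the RKHS, of a weighted average computed on fresh data. Its counterpart on the training data, the *empirical discrepancy*, is the quantity minimized by kernel mean matching and by kernel balancing weights [9, 10].

The true derivative makes both discrepancies of order $\varepsilon=N^{-1/2}+M^{-1/2}$, and one would expect a good estimator to do the same. We ask whether this is possible. If $s$ and $r$ are the exponents in the source conditions of [16] for the derivative and for the kernel, the answer is governed by

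$$\theta=\frac{2(1-2r)}{1+2s}.$$

* The optimal population discrepancy is of order $\varepsilon$, whatever the smoothness. For $M=N$, the bound of [16] is $N^{-1/(2+\theta)}$.
* Bounds $u$ and $v$ on the two discrepancies, with $\varepsilon\le u\le v\lesssim1/\log N$, can be guaranteed together if and only if $u^\theta v\gtrsim1/N$. It does not matter which discrepancy is to be the smaller (Theorem 5.3).
* The optimal common bound is therefore $\varepsilon+N^{-1/(1+\theta)}$. Tikhonov regularization attains it (Corollary 5.4).
* For $\theta>1$, no regularization scheme of qualification at least one has a population discrepancy of smaller order than $N^{-1/(1+\theta)}$ (Theorem 5.5).

The mechanism is visible on a space of $d$ points. The ratio of the empirical frequencies fits the samples exactly, but by convexity of $t\mapsto1/t$ its integral with respect to $p$ exceeds one by about $d/N$. We show that every estimator accurate enough to resolve the $d$ points has such a gap between its population mass and its empirical mass.

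Related effects are known for particular methods. Newey and Robins [17] study own-observation and nonlinearity biases of spline estimators. Bruns-Smith et al. [2, Appendix C] note that cross-fitted weights lose exact balance. Koren et al. [12] show that, for nonsmooth convex losses, one-pass stochastic gradient descent can have a small population risk and a large empirical risk. We know of no earlier work on density ratios that proves an incompatibility for all estimators or determines the attainable pairs.

Several of our tools are borrowed. The one-pass scheme is averaged stochastic gradient descent, analysed by the martingale method familiar from [1, 5]; an online kernel method for density ratios appears in [4]. The population discrepancy is the norm of the gradient of a quadratic functional, so its parametric rate is in line with the general results of [7]. The lower bound uses the score identity behind fingerprinting arguments [3, 6, 14], with the prior of the van Trees inequality [8].

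Section 2 fixes the setting and the two algorithms, and Section 3 collects the auxiliary statements. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 deals with the cost. Some proofs are placed in the appendices.

## 2 Problem setting

Let $p\,$ and $q$ be probability measures on $\mathbf X$ with $dq=\beta\,dp$. We observe independent i.i.d. samples $\mathbf X_p=(x_1,\dots,x_N)$ from $p$ and $\mathbf X_q=(x'_1,\dots,x'_M)$ from $q$, where $N,M\ge4$. An *estimator* is any measurable, possibly randomized, rule that assigns a function $f$ on $\mathbf X$ to these two samples. It may depend on the kernel and on the class introduced below.

### 2.1 Reproducing kernel Hilbert space

Let $K$ be a measurable positive definite kernel with $K(x,x)\le1$ and a separable RKHS $\mathcal H_K$. We write $K_x=K(\cdot,x)$. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H_K$ or an operator norm, and $\|\cdot\|_2$ denotes the norm of $L_{2,p}$. With the embedding $J_p:\mathcal H_K\to L_{2,p}$, put

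$$T=J_p^*J_p,\quad L=J_pJ_p^*,\quad \mu=\int K_x\,dq(x),\quad \hat T=\frac1N\sum_{i=1}^NK_{x_i}\otimes K_{x_i},\quad \hat\mu=\frac1M\sum_{j=1}^MK_{x'_j}.$$

The derivative solves $J_p^*\beta=\mu$. The population and the empirical discrepancy of $f$ are

$$D(f)=\|J_p^*f-\mu\|,\qquad \hat D(f)=\Big\|\frac1N\sum_{i=1}^Nf(x_i)K_{x_i}-\hat\mu\Big\|.$$

Thus $D(f)=\|J_p^*(\beta-f)\|$ is the error considered in [16, Section 5]. For $f\in\mathcal H_K$ and $\Delta=\hat T-T$ we have

$$|D(f)-\hat D(f)|\le\|\Delta f\|+\|\hat\mu-\mu\|. \tag{2.1}$$

For $\alpha>0$, let $T_\alpha=T+\alpha I$, $\hat T_\alpha=\hat T+\alpha I$, $\|h\|_\alpha=\|T_\alpha^{1/2}h\|$ and $Q(h)=\langle h,T_\alpha^{-1}h\rangle$. The capacity is measured by

$$\mathcal N(\alpha)=\int Q(K_x)\,dp(x),\qquad \mathcal N_\infty(\alpha)=\operatorname*{ess\,sup}_{x\sim p}Q(K_x).$$

Clearly $\mathcal N(\alpha)\le\mathcal N_\infty(\alpha)\le1/\alpha$.

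### 2.2 Source conditions and regularization schemes

We assume that

$$\beta=\phi(L)\beta_0,\qquad\|\beta_0\|_2\le R, \tag{2.2}$$

where $\phi$ and $\sqrt t/\phi(t)$ are non-decreasing on $(0,1]$, and $\phi(1)\le1$. The choice $\phi\equiv1$ is allowed. It means only that $\|\beta\|_2\le R$.

Let $s\in[0,\frac12]$, $r\in[0,\frac12)$ and $R\ge3$. The class $\mathcal P=\mathcal P(K,s,r,R)$ consists of the pairs $(p,q)$ that satisfy (2.2) with $\phi(t)=t^s$ and the kernel source condition of [16, 18]:

$$K_x=T^rh_x,\qquad\|h_x\|\le R\quad\text{for $p$-almost all }x.$$

This condition is void for $r=0$. Since $t^{2r}/(t+\alpha)\le\alpha^{2r-1}$, it implies

$$\mathcal N_\infty(\alpha)\le R^2\alpha^{2r-1}. \tag{2.3}$$

The worst-case discrepancies of an estimator are

$$\mathcal D(f)=\sup_{\mathcal P}\mathbb E\,D(f),\qquad\hat{\mathcal D}(f)=\sup_{\mathcal P}\mathbb E\,\hat D(f).$$

A *regularization scheme* is a family of functions $g_\alpha$, $\alpha>0$, such that for some constant $\gamma_*$

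$$|g_\alpha(t)|\le\frac{\gamma_*}{t+\alpha},\qquad|1-tg_\alpha(t)|\le\frac{\gamma_*\alpha}{t+\alpha},\qquad 0\le t\le1. \tag{2.4}$$

It produces the estimator $g_\alpha(\hat T)\hat\mu$. Every scheme of qualification at least one in the sense of [16, 18] satisfies (2.4). Examples are the ordinary and iterated Tikhonov methods, Landweber iteration and spectral cut-off.

### 2.3 Nyström subsampling and the two algorithms

Let $0\le m\le N/2$ and $n=N-m$. For $m\ge1$, we call $x_{n+1},\dots,x_N$ the landmarks. We let $P$ be the orthogonal projection onto the span of the sections $K_x$ at the landmarks and, optionally, at some points of $\mathbf X_q$. The value $m=0$ will mean no subsampling, that is, $P=I$. Put $T_P=PTP$.

The first algorithm is that of [16]:

$$\tilde\beta_\alpha=(\alpha I+P\hat TP)^{-1}P\hat\mu .$$

The second makes one pass over $x_1,\dots,x_n$ with the step $\gamma=1/(n\alpha)$:

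$$f_0=0,\qquad f_i=f_{i-1}+\gamma P\big(\hat\mu-f_{i-1}(x_i)K_{x_i}\big),\qquad\bar\beta_\alpha=\frac1n\sum_{i=0}^{n-1}f_i . \tag{2.5}$$

## 3 Auxiliary statements and assumptions

Put $m_\alpha=108\,(1+\mathcal N_\infty(\alpha))\log N$.

**Assumption 3.1.** We have $\max\{1/n,1/M\}\le\alpha\le1$, and either $m=0$ or $m\ge m_\alpha$.

**Lemma 3.2.** *Let $1/N\le\alpha\le1$, and let $Z$ be the average of $K_x\otimes K_x$ over at least $m_\alpha$ independent points drawn from $p$. With probability at least $1-N^{-3}$,*

$$\tfrac12T_\alpha\preceq Z+\alpha I\preceq\tfrac32T_\alpha. \tag{3.1}$$

*If these points are the landmarks, then (3.1) implies $\|T^{1/2}(I-P)\|^2\le\alpha$.*

**Lemma 3.3.** *Let $0\preceq Z\preceq I$, and let $P$ be an orthogonal projection with $\|Z^{1/2}(I-P)\|^2\le2\alpha$. Suppose that on $[0,1]$*

$$0\le g(t)\le\min\{1/\alpha,1/t\},\qquad0\le1-tg(t)\le\min\{1,\alpha/t\}. \tag{3.2}$$

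*Then for every $h\in\mathcal H_K$*

$$\|Z\,g(PZP)Ph-h\|\le10\,\alpha\|(Z+\alpha I)^{-1}h\|.$$

Both lemmas are proved in Appendix A. We also need two elementary facts. First,

$$\langle Ph,(T_P+\alpha I)^{-1}Ph\rangle=\max_{y=Py}\big\{2\langle h,y\rangle-\|y\|_\alpha^2\big\}\le Q(h). \tag{3.3}$$

Second, for $S\subset\{1,\dots,N\}$ let $\Delta_S=N^{-1}\sum_{i\in S}(K_{x_i}\otimes K_{x_i}-T)$. Bounding the variance of each summand by its second moment, we get for a fixed $h\in\mathcal H_K$

$$\begin{gathered}\mathbb E\|\Delta_Sh\|^2\le\frac{|S|}{N^2}\|h\|_2^2,\qquad\mathbb E\|T_\alpha^{-1/2}\Delta_Sh\|^2\le\frac{|S|}{N^2}\mathcal N_\infty(\alpha)\|h\|_2^2,\\ \mathbb E\|\Delta_ST_\alpha^{-1/2}\|_{HS}^2\le\frac{|S|}{N^2}\mathcal N(\alpha).\end{gathered} \tag{3.4}$$

Below, $C$ denotes constants that depend only on $R$.

## 4 Upper bounds

**Theorem 4.1.** *Let (2.2) and Assumption 3.1 hold, and put*

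$$b=\sqrt\alpha\,\phi(\alpha)+\varepsilon,\qquad\Gamma=\frac1N\sqrt{\mathcal N(\alpha)\big(\mathcal N_\infty(\alpha)+m\big)}.$$

*Then*

$$\mathbb E\,D(\bar\beta_\alpha)\le Cb,\qquad\mathbb E\,\hat D(\bar\beta_\alpha)\le C(b+\Gamma).$$

*If $N\ge m_\alpha$, then also*

$$\mathbb E\,\hat D(\tilde\beta_\alpha)\le Cb,\qquad\mathbb E\,D(\tilde\beta_\alpha)\le C(b+\Gamma).$$

*Proof.* Write $Q=Q(\hat\mu)$. Since $\mu=J_p^*\phi(L)\beta_0$ and $\alpha\sqrt t\,\phi(t)/(t+\alpha)\le\sqrt\alpha\,\phi(\alpha)$, we have

$$\mathbb E\,Q\le\|\beta\|_2^2+\frac1{\alpha M}\le R^2+1,\qquad\alpha\,\mathbb E\|T_\alpha^{-1}\hat\mu\|\le R\sqrt\alpha\,\phi(\alpha)+M^{-1/2}. \tag{4.1}$$

Let $G_0$ be the event that (3.1) holds for the landmarks; for $m=0$ it is the sure event. Let $G$ be the event that (3.1) holds for $Z=\hat T$.

Both estimators have norm at most $1/\alpha\le N$. For $\bar\beta_\alpha$ this holds because $\gamma\le1$, so that $I-\gamma PK_x\otimes PK_x$ is a contraction. Hence an event of probability at most $2N^{-3}$ contributes at most $4N^{-2}$ to any of the four expectations. We may therefore work on $G_0$ for $\bar\beta_\alpha$, and on $G_0\cap G$ for $\tilde\beta_\alpha$.

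Let $\mathbb E'$ denote expectation conditional on $\mathbf X_q$ and the landmarks.

**Step 1 (Empirical discrepancy of $\tilde\beta_\alpha$).** On $G_0\cap G$ we have $\hat T\preceq\frac32T+\frac\alpha2I$, so $\|\hat T^{1/2}(I-P)\|^2\le2\alpha$. Lemma 3.3 with $Z=\hat T$ and $g(t)=(t+\alpha)^{-1}$ gives

$$\hat D(\tilde\beta_\alpha)\le10\,\alpha\|\hat T_\alpha^{-1}\hat\mu\|.$$

The element $h=T_\alpha^{-1}\hat\mu$ is independent of $\mathbf X_p$, and $\|h\|_2^2\le Q$. Moreover, $\hat T_\alpha^{-1}\hat\mu=h-\hat T_\alpha^{-1}\Delta h$. By (3.4) and (4.1),

$$\alpha\,\mathbb E\|\hat T_\alpha^{-1}\hat\mu\|\le\alpha\,\mathbb E\|h\|+\mathbb E\|\Delta h\|\le Cb. \tag{4.2}$$

**Step 2 (Population discrepancy of $\bar\beta_\alpha$).** Put

$$g_i(t)=\gamma\sum_{l=0}^{i-1}(1-\gamma t)^l,\qquad g=\frac1n\sum_{i=0}^{n-1}g_i .$$

Then $\mathbb E'f_i=g_i(T_P)P\hat\mu$. For $i\le n$ and $t\in[0,1]$,

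$$0\le g_i(t)\le\min\{1/\alpha,1/t\}\le\frac2{t+\alpha},\qquad1-tg(t)=\frac1n\sum_{i=0}^{n-1}(1-\gamma t)^i\le\min\{1,\alpha/t\}.$$

So $g$ satisfies (3.2). By Lemma 3.3, the element $w=\mathbb E'\bar\beta_\alpha=g(T_P)P\hat\mu$ obeys

$$\|Tw-\hat\mu\|\le10\,\alpha\|T_\alpha^{-1}\hat\mu\|. \tag{4.3}$$

Next we bound the iterates. The element $y_i=f_{i-1}-\gamma f_{i-1}(x_i)PK_{x_i}$ satisfies $\|y_i\|^2\le\|f_{i-1}\|^2-\gamma f_{i-1}(x_i)^2$. Since $f_i=y_i+\gamma P\hat\mu$,

$$\|f_i\|^2=\|y_i\|^2+2\gamma\langle f_i,\hat\mu\rangle-\gamma^2\|P\hat\mu\|^2\le\|f_{i-1}\|^2-\gamma f_{i-1}(x_i)^2+2\gamma\langle f_i,\hat\mu\rangle.$$

Summing over $i$ and using (3.3), we obtain

$$\sum_{i=1}^n\mathbb E'f_{i-1}(x_i)^2\le2\sum_{i=1}^n\langle g_i(T_P)P\hat\mu,P\hat\mu\rangle\le4nQ. \tag{4.4}$$

The elements $\xi_i=P\big(f_{i-1}(x_i)K_{x_i}-Tf_{i-1}\big)$ are martingale differences, and

$$f_i-\mathbb E'f_i=(I-\gamma T_P)(f_{i-1}-\mathbb E'f_{i-1})-\gamma\xi_i .$$

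Consequently,

$$e:=\bar\beta_\alpha-w=-\frac1n\sum_{i=1}^{n-1}g_{n-i}(T_P)\xi_i .$$

The summands are orthogonal in mean square. By (3.3),

$$\mathbb E'\|\xi_i\|^2\le\mathbb E'f_{i-1}(x_i)^2,\qquad\mathbb E'\|(T_P+\alpha I)^{-1/2}\xi_i\|^2\le\mathcal N_\infty(\alpha)\,\mathbb E'f_{i-1}(x_i)^2.$$

Together with (4.4) and the bounds on $g_i$, this gives

$$\mathbb E'\|T_Pe\|^2\le\frac{4Q}n,\qquad\mathbb E'\|e\|_\alpha^2\le\frac{16\,\mathcal N_\infty(\alpha)Q}n. \tag{4.5}$$

On $G_0$ we have $\|Te\|\le\|T_Pe\|+\sqrt\alpha\,\|e\|_\alpha$. As $\alpha\mathcal N_\infty(\alpha)\le1$, it follows that $\mathbb E'\|Te\|\le6\sqrt{Q/n}$. Finally,

$$D(\bar\beta_\alpha)\le\|Tw-\hat\mu\|+\|Te\|+\|\hat\mu-\mu\|,$$

so (4.1) and (4.3) yield $\mathbb E\,D(\bar\beta_\alpha)\le Cb$.

**Step 3 (The gap between the discrepancies).** Let $f$ be either estimator, and write $f=w+e$ with $w=g(T_P)P\hat\mu$. Here $g$ is the function of Step 2 for $\bar\beta_\alpha$, and $g(t)=(t+\alpha)^{-1}$ for $\tilde\beta_\alpha$. In both cases, (3.3) gives $\|w\|_2^2\le\|w\|_\alpha^2\le4Q$.

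Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ contains the terms with $i\le n$ and $\Delta_2$ those of the landmarks. Then $w$ is independent of $\Delta_1$.

We claim that, with the expectation restricted to the events on which we work,

$$\mathbb E\|e\|_\alpha^2\le C\,\frac{\mathcal N_\infty(\alpha)+m}N. \tag{4.6}$$

For $\bar\beta_\alpha$ this follows from (4.5). For $\tilde\beta_\alpha$ we have $e=Pe$ and $(P\hat TP+\alpha I)e=-P\Delta w$. Hence, on $G$,

$$\tfrac12\|e\|_\alpha^2\le\langle e,\hat T_\alpha e\rangle=-\langle e,\Delta w\rangle\le\|e\|_\alpha\|T_\alpha^{-1/2}\Delta w\|.$$

On $G_0$ we have $\|T_\alpha^{-1/2}\Delta_2T_\alpha^{-1/2}\|\le m/(2N)$. Therefore

$$\|e\|_\alpha\le2\|T_\alpha^{-1/2}\Delta_1w\|+\frac mN\|w\|_\alpha,$$

and (4.6) follows from (3.4) and (4.1).

Now

$$\|\Delta f\|\le\|\Delta_1w\|+\|\Delta_2T_\alpha^{-1/2}\|\,\|w\|_\alpha+\|\Delta T_\alpha^{-1/2}\|\,\|e\|_\alpha.$$

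By (3.4), (4.6) and the Cauchy–Schwarz inequality, the restricted expectation of the right-hand side is at most $C(N^{-1/2}+\Gamma)$. The two remaining bounds follow from (2.1) and Steps 1 and 2. ∎

**Corollary 4.2.** *Let $m=0$, $\varepsilon\le u\le1$ and $\alpha=u^{2/(1+2s)}$. For every kernel $K$,*

$$\mathcal D(\bar\beta_\alpha)\le Cu,\qquad\hat{\mathcal D}(\bar\beta_\alpha)\le C\Big(u+\frac1{Nu^\theta}\Big).$$

*If $u^{-\theta}\le c_RN/\log N$, where $c_R=1/(108(1+R^2))$, then also*

$$\hat{\mathcal D}(\tilde\beta_\alpha)\le Cu,\qquad\mathcal D(\tilde\beta_\alpha)\le C\Big(u+\frac1{Nu^\theta}\Big).$$

*Proof.* We have $\alpha\ge u^2\ge\max\{1/N,1/M\}$ and $\sqrt\alpha\,\phi(\alpha)=u$. By (2.3), $\mathcal N_\infty(\alpha)\le R^2u^{-\theta}$. It remains to apply Theorem 4.1. ∎

**Remark 4.3.** For $M=N$ and $s,r>0$, Corollary 5.3 of [16] bounds $D(\tilde\beta_\alpha)$ by a multiple of $N^{-1/(2+\theta)}$ with high probability. With a smaller $\alpha$, we obtain $N^{-1/\max\{2,1+\theta\}}$ in expectation for Tikhonov regularization, and $N^{-1/2}$ for the one-pass scheme. The subsampled versions are treated in Section 6.

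## 5 Lower bounds

We begin with a statement for an arbitrary kernel. Fix distinct points $z_1,\dots,z_d$, $d\ge2$, and a number $0<\tau\le\frac14$. Functions and measures on these points are identified with vectors, products are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. Consider the family

$$q_j=\frac1d,\qquad p_j=\frac{e^{\eta_j}}{\sum_le^{\eta_l}},\qquad\eta\in[-\tau,\tau]^d. \tag{5.1}$$

On this family, $dp_j$ and $\beta_j=1/(dp_j)$ lie in $[\frac12,2]$, and $|\beta_j-1|\le3\tau$. Let $\mathcal D_*(f)$ and $\hat{\mathcal D}_*(f)$ be the suprema of $\mathbb E\,D(f)$ and $\mathbb E\,\hat D(f)$ over (5.1).

**Proposition 5.1.** *Suppose that $(K(z_j,z_l))_{j,l}\succeq kI$ with $k>0$, and that $\mathbf 1\in\mathcal H_K$ with $\|\mathbf 1\|\le\varkappa$. Let an estimator $f$ satisfy one of the conditions*

*(i) $\mathcal D_*(f)\le\frac\tau{60}\sqrt{k/d}$;*

*(ii) $\hat{\mathcal D}_*(f)+3\varepsilon\le\frac\tau{60}\sqrt{k/d}$ and $d\le N/(64\log N)$.*

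*Then $\mathcal D_*(f)+\hat{\mathcal D}_*(f)\ge d/(4\varkappa N)$.*

*Proof.* Let $\hat p$ and $\hat q$ be the vectors of empirical frequencies. The assumption on the Gram matrix gives

$$D(f)\ge\frac{\sqrt k}{2d}|f-\beta|,\qquad\hat D(f)\ge\sqrt k\,|\hat pf-\hat q|. \tag{5.2}$$

Put $\Lambda(f)=\sum_j(p_j-\hat p_j)f_j$. Testing both residuals against $\mathbf 1$, and using $\sum_jq_j=\sum_j\hat q_j=1$, we get

$$|\Lambda(f)|\le\varkappa\big(D(f)+\hat D(f)\big). \tag{5.3}$$

**Step 1 (Accuracy in the Euclidean norm).** We construct an estimator $f'$ such that

$$|\Lambda(f')|\le|\Lambda(f)|,\qquad\sup_\eta\mathbb E_\eta|f'-\beta|\le\frac{\tau\sqrt d}{15}. \tag{5.4}$$

In case (i), we take $f'=f$ and use (5.2).

In case (ii), let $f'=f$ if $\min_j\hat p_j\ge1/(4d)$, and $f'=0$ otherwise. By Chernoff's bound, the second possibility has probability at most $de^{-N/(16d)}\le N^{-3}$. In the first,

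$$\frac{|f-\beta|}{4d}\le|\hat p(f-\beta)|\le|\hat pf-\hat q|+|\hat q-q|+|(p-\hat p)\beta|.$$

The expectations of the last two terms add up to at most $2\varepsilon$. Since $k\le1$ and $|\beta|\le2\sqrt d$,

$$\mathbb E_\eta|f'-\beta|\le\frac{4d}{\sqrt k}\big(\hat{\mathcal D}_*(f)+2\varepsilon\big)+\frac{2\sqrt d}{N^3}\le\frac{4d}{\sqrt k}\big(\hat{\mathcal D}_*(f)+3\varepsilon\big),$$

which proves (5.4).

**Step 2 (Accuracy forces a gap).** Put $F_j(\eta)=\mathbb E_\eta f'_j$. The law of $\mathbf X_q$ does not depend on $\eta$, so $F_j$ is a finite linear combination of the likelihoods of the possible samples $\mathbf X_p$. The derivative of the log-likelihood in $\eta_j$ is $N(\hat p_j-p_j)$. Hence

$$N\,\mathbb E_\eta\Lambda(f')=-\sum_j\partial_jF_j=-\sum_j\partial_j\beta_j-\sum_j\partial_j(F_j-\beta_j). \tag{5.5}$$

Since $-\partial_j\beta_j=\beta_j(1-p_j)$, the first term on the right is

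$$\sum_j\beta_j-1=\frac1d\sum_j\frac1{p_j}-1\ge d-1.$$

Let the $\eta_j$ be independent with density $\omega(t)=\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. This density vanishes at the endpoints, and $\int(\omega')^2/\omega=\pi^2/\tau^2$. Integration by parts shows that the mean of the second term in (5.5) equals the mean of

$$\sum_j(F_j-\beta_j)\frac{\omega'(\eta_j)}{\omega(\eta_j)}.$$

By (5.4) and the Cauchy–Schwarz inequality, this mean is at most

$$\frac{\tau\sqrt d}{15}\cdot\frac{\pi\sqrt d}\tau\le\frac d4$$

in absolute value. Thus $N\,\mathbb E_\eta\Lambda(f')\ge d-1-d/4\ge d/4$ for some $\eta$. The claim follows from (5.3) and (5.4). ∎

We now fix one kernel for each $r$. Let $\mathbf X$ be the disjoint union of blocks $\mathbf X_d$ of cardinality $d\ge2$. Put

$$\lambda=\lambda_d=d^{-1/(1-2r)},\qquad\tau=\tfrac14\lambda^s,\qquad\rho=\lambda^{s+1/2}=d^{-1/\theta}.$$

Define $K^{(r)}(x,y)=\frac12$ for $x\ne y$, and $K^{(r)}(x,x)=\frac12(1+d\lambda_d)\le1$ for $x\in\mathbf X_d$.

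**Lemma 5.2.** *Let $K=K^{(r)}$. Let $p$ and $q$ be supported on $\mathbf X_d$, with $\frac12\le dp_j\le2$ and $|\beta_j-1|\le3\tau$ for all $j$. Then $(p,q)\in\mathcal P$. If $\Pi$ is the projection onto the constants in $L_{2,p}$, then*

$$\tfrac12\Pi+\tfrac\lambda4I\preceq L\preceq\tfrac12\Pi+\lambda I. \tag{5.6}$$

The proof is in Appendix A.

The family (5.1) on $\mathbf X_d$ therefore lies in $\mathcal P$. Proposition 5.1 applies with $k=d\lambda/2$ and $\varkappa=\sqrt2$. It shows that

$$\mathcal D_*(f)+\hat{\mathcal D}_*(f)\ge\frac d{6N} \tag{5.7}$$

whenever $\mathcal D_*(f)\le\rho/340$. The same holds whenever $\hat{\mathcal D}_*(f)+3\varepsilon\le\rho/340$ and $d\le N/(64\log N)$.

The main result follows.

**Theorem 5.3.** *Let $\varepsilon\le u\le v\le1$.*

*(a) Let $K$ be arbitrary, $u^\theta v\ge1/N$ and $v\le c_R/\log N$. For $m=0$ and $\alpha=u^{2/(1+2s)}$,*

$$\mathcal D(\bar\beta_\alpha)\le Cu,\quad\hat{\mathcal D}(\bar\beta_\alpha)\le Cv,\qquad\text{and}\qquad\hat{\mathcal D}(\tilde\beta_\alpha)\le Cu,\quad\mathcal D(\tilde\beta_\alpha)\le Cv.$$

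*(b) Let $K=K^{(r)}$ and $u^\theta v\le c_0/N$, where $c_0>0$ is an absolute constant. Then no estimator satisfies both $\mathcal D(f)\le u$ and $\hat{\mathcal D}(f)\le v$. If also $v\le c_0/\log N$, then no estimator satisfies both $\hat{\mathcal D}(f)\le u$ and $\mathcal D(f)\le v$.*

*Proof.* Part (a) follows from Corollary 4.2, because $u^{-\theta}\le Nv$.

For (b), take $c_0=(14\cdot1360^2)^{-1}$ and $d=\lceil13Nv\rceil$. Since $Nv\ge1$ and $\theta\le2$,

$$d\le14Nv\le(1360\,u)^{-\theta}.$$

Hence $\rho/340\ge4u\ge u+3\varepsilon$. If $v\le c_0/\log N$, then also $d\le N/(64\log N)$. An estimator of either kind would therefore satisfy (5.7), and this would give $2v\ge d/(6N)>2v$. ∎

For example, take $s=r=0$ and $M\ge N$. An estimator with population discrepancy $O(N^{-1/2})$ then has a worst-case empirical discrepancy that does not even tend to zero. An estimator with empirical discrepancy $O(N^{-1/2})$ has a worst-case population discrepancy of order at least $1/\log N$.

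**Corollary 5.4.** *For $K=K^{(r)}$, with constants depending only on $s,r,R$,*

$$\inf_f\mathcal D(f)\asymp\varepsilon,\qquad\inf_f\big(\mathcal D(f)+\hat{\mathcal D}(f)\big)\asymp\varepsilon+N^{-1/(1+\theta)}.$$

*The upper bounds hold for every kernel. The one-pass scheme attains either of them with a suitable $\alpha$. For large $N$, Tikhonov regularization attains the second.*

*Proof.* For the upper bounds, use Corollary 4.2 with $u=\varepsilon$ and with $u=\max\{\varepsilon,N^{-1/(1+\theta)}\}$. In the second case $u^{-\theta}\le N^{2/3}$.

For the lower bounds, first take $d=\lceil N^{\theta/(1+\theta)}\rceil$. Either $\mathcal D(f)>\rho/340$ or (5.7) holds. Both give $\mathcal D(f)+\hat{\mathcal D}(f)\gtrsim N^{-1/(1+\theta)}$.

It remains to show that $\mathcal D(f)\gtrsim\varepsilon$. On $\mathbf X_2$, compare the pair $p=q=(\frac12,\frac12)$ with the pair in which one measure is replaced by $(\frac{1+\delta}2,\frac{1-\delta}2)$. Take $\delta=\tau/\sqrt N$ if $p$ is replaced, and $\delta=\tau/\sqrt M$ if $q$ is replaced. Both pairs lie in $\mathcal P$ by Lemma 5.2. The $\chi^2$-divergence between the laws of the data is at most $e^{\tau^2}-1<0.07$, while the two derivatives are at Euclidean distance at least $\delta$. The first inequality in (5.2) holds for these pairs, so Le Cam's two-point argument gives $\mathcal D(f)\gtrsim\delta$. ∎

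Thus the two requirements conflict exactly when $\theta>1$, that is, when $s+2r<\frac12$. Regularization schemes are designed to fit the empirical equation, and so they inherit this conflict.

**Theorem 5.5.** *Let $K=K^{(r)}$, $\theta>1$ and $M\ge N$. Let $g_\alpha$ satisfy (2.4), and let $\hat\alpha>0$ be any data-dependent choice of the parameter. Then for $N\ge N_0$*

$$\mathcal D\big(g_{\hat\alpha}(\hat T)\hat\mu\big)\ge c\,N^{-1/(1+\theta)},$$

*where $c>0$ and $N_0$ depend only on $s,r,R,\gamma_*$.*

Appendix B contains the proof.

**Remark 5.6.** Proposition 5.1 also applies to standard kernels.

For $\frac12(1+e^{-|x-y|^2})$ on $\mathbb R^\ell$, widely spaced points give $k=\frac14$ for every $d$. Taking $\tau=\frac14$, we see that Theorem 5.3(b) holds for this kernel when $s=r=0$, with another $c_0$.

For the Laplace kernel $e^{-|x-y|}$ on $[0,1]^\ell$, the RKHS is a Sobolev space and contains the constants. Regular grids give $k\gtrsim d^{-1/\ell}$ [22, Chapter 12]. With $d\asymp N^{2\ell/(3\ell+1)}$ we obtain, already for $\frac12\le\beta\le2$,

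$$\mathcal D_*(f)+\hat{\mathcal D}_*(f)\gtrsim N^{-(\ell+1)/(3\ell+1)}.$$

This is slower than $N^{-1/2}$ in every dimension $\ell\ge2$.

**Remark 5.7.** The measures in (5.1) are discrete. If $p$ has no atoms and arbitrary functions are allowed, one can change $f$ at the sample points without affecting $D(f)$, and the question becomes trivial. For estimators with values in $\mathcal H_K$, the lower bounds do extend to measures with densities. Replace the points of $\mathbf X$ by disjoint closed intervals, let the kernel depend only on the intervals containing its arguments, and spread each mass uniformly. Every $f\in\mathcal H_K$ is then constant on each interval, and the positions within the intervals amount to a randomization.

## 6 Computational cost

Let $m\ge1$, and use at most $m$ further points from $\mathbf X_q$ to define $P$. Let $\mathbb K$ be the Gram matrix of all the selected points, and let $\mathbf k(x)$ be the vector of their kernel values at $x$. Put $\mathbf b=M^{-1}\sum_j\mathbf k(x'_j)$.

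Then $\tilde\beta_\alpha=\mathbf c^\top\mathbf k$, where

$$\Big(\frac1N\sum_{i=1}^N\mathbf k(x_i)\mathbf k(x_i)^\top+\alpha\mathbb K\Big)\mathbf c=\mathbf b.$$

The recursion (2.5) becomes

$$\mathbf c_i=\mathbf c_{i-1}+\gamma\,\mathbb K^+\big(\mathbf b-\mathbf k(x_i)\mathbf k(x_i)^\top\mathbf c_{i-1}\big).$$

Each algorithm uses $O((N+M)m)$ kernel evaluations and $O(Nm^2+Mm)$ arithmetic operations.

**Theorem 6.1.** *Let $M=N$, $\varepsilon\le u\le1$ and $\alpha=u^{2/(1+2s)}$. Suppose that $m=\lceil108(1+R^2u^{-\theta})\log N\rceil$ does not exceed $N/2$. Then the four bounds of Corollary 4.2 hold with $1/(Nu^\theta)$ replaced by $\sqrt{\log N}/(Nu^\theta)$. In particular, for large $N$:*

*(a) if $s+r>0$, the one-pass scheme achieves $\mathcal D\le CN^{-1/2}$ with $O(N^{1+\theta/2}\log N)$ kernel evaluations, which is subquadratic;*

*(b) for every kernel, the algorithm of [16] achieves the optimal common rate of Corollary 5.4, up to a factor $\sqrt{\log N}$, with $O(N^{5/3}\log N)$ kernel evaluations.*

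*Proof.* Assumption 3.1 holds, because $\alpha\ge\varepsilon^2=4/N$ and $m\ge m_\alpha$ by (2.3). Also $\Gamma\le Cu^{-\theta}\sqrt{\log N}/N$, so Theorem 4.1 gives the bounds. For (a), take $u=\varepsilon$ and note that $\theta<2$. For (b), take $u=\max\{\varepsilon,N^{-1/(1+\theta)}\}$. ∎

In (a), the count of arithmetic operations is $O(N^{1+\theta}\log^2N)$, which is subquadratic only for $\theta<1$. We make no claim that these costs are optimal.

## 7 Conclusion

For a Radon–Nikodym derivative of low smoothness, fitting the sample and fitting the population are competing goals. Their exact trade-off is $u^\theta v\asymp1/N$, where only the size of the sample from $p$ enters the relation. Tikhonov regularization is optimal when the empirical discrepancy must be the smaller one, and also when both matter equally. When $\theta>1$ and the weights are meant for new data, the classical schemes lose a power of $N$, and the one-pass scheme does not.

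One edge case is left open. For $s=r=0$ and empirical discrepancy of order $N^{-1/2}$, we have not determined whether the best population discrepancy is of order $1/\log N$, of order one, or in between.

## Appendix A. Proofs of the auxiliary statements

**Proof of Lemma 3.2.** We use the Bernstein inequality with intrinsic dimension [21, Theorem 7.7.1], whose extension to Hilbert spaces is given in [15]. Let $Y_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le U$ and $\sum\mathbb EY_i^2\preceq V$. Then for $t\ge\|V\|^{1/2}+U/3$,

$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).$$

Let $l\ge m_\alpha$ be the number of points. Take $Y_i=T_\alpha^{-1/2}(K_{x_i}\otimes K_{x_i}-T)T_\alpha^{-1/2}$, $U=1+\mathcal N_\infty(\alpha)$ and $t=l/2$. Take $V=lU(T_\alpha^{-1}T+\Pi_0)$, where $\Pi_0$ is any orthogonal projection of rank one. Then $lU\le\|V\|\le2lU$ and $\operatorname{tr}V/\|V\|\le1+1/\alpha\le2N$. So (3.1) fails with probability at most $16Ne^{-l/(18U)}\le N^{-3}$.

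If the points are the landmarks and $Ph=0$, then $Zh=0$. Now (3.1) gives $\frac12\|h\|_\alpha^2\le\alpha\|h\|^2$, that is, $\langle h,Th\rangle\le\alpha\|h\|^2$. This last argument is the one used in [19]. ∎

**Proof of Lemma 3.3.** Put $B=Z^{1/2}P$ and $A=Z^{1/2}(I-P)$. Then $PZP=B^*B$, $Z^{1/2}=B+A$ and $\|A\|^2\le2\alpha$. Since $P$ commutes with $B^*B$,

$$W:=I-Zg(B^*B)P=I-(B+A)^*Bg(B^*B)P.$$

By (3.2), $tg(t)\le1$ and $\sqrt t\,g(t)\le\alpha^{-1/2}$. Hence $\|W\|\le2+\sqrt2$.

Let $\psi(t)=1-tg(t)$. As $PZ=B^*Z^{1/2}$, we have $WZ=Z^{1/2}\psi(BB^*)Z^{1/2}$. Using $t\psi(t)\le\alpha$ and $0\le\psi\le1$, we get

$$\|WZ\|=\|\psi(BB^*)^{1/2}(B+A)\|^2\le(1+\sqrt2)^2\alpha.$$

Thus $\|W(Z+\alpha I)\|\le10\alpha$, which is the claim. ∎

**Proof of Lemma 5.2.** On $\mathbf X_d$ we have $(Lf)_j=\frac12\int f\,dp+\frac12\lambda dp_jf_j$, and (5.6) follows.

The function $-t^{-2s}$ is operator monotone, and $\beta-\mathbf 1$ is orthogonal to the constants. Therefore

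$$\|L^{-s}\beta\|_2^2\le2^{2s}+(4/\lambda)^{2s}\|\beta-\mathbf 1\|_2^2\le2+\tfrac94\le R^2.$$

Next, let $\delta_j$ be the indicator of the $j$-th point $z_j$, divided by $p_j$. Then $K_{z_j}=J_p^*\delta_j=T^rh_j$ with $h_j=J_p^*L^{-r}\delta_j$. Since $t^{1-2r}$ is operator monotone and subadditive, (5.6) gives $L^{1-2r}\preceq\Pi+\lambda^{1-2r}I$. Hence

$$\|h_j\|^2=\langle\delta_j,L^{1-2r}\delta_j\rangle_2\le1+\frac1{dp_j}\le3\le R^2.\qquad∎$$

## Appendix B. Proof of Theorem 5.5

Let $A_1,A_2\ge1$ be constants, to be fixed in this order. We use the family (5.1) on the block with $d=\lceil A_2N^{\theta/(1+\theta)}\rceil$. Put

$$f=g_{\hat\alpha}(\hat T)\hat\mu,\qquad\alpha_0=A_1\lambda,\qquad h=\hat T_{\alpha_0}^{-1}\hat\mu.$$

Since $\theta>1$ and $M\ge N$, for large $N$ we have $\varepsilon\le\rho$ and $1/N\le\alpha_0\le1$. Then (4.2) gives

$$\alpha_0\,\mathbb E\|h\|\le CA_1^{s+1/2}\rho. \tag{B.1}$$

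Define an estimator $f'$ by $f'=f$ if $\hat\alpha\le\alpha_0$, and $f'=\mathbf 1$ otherwise.

**Step 1 (Empirical discrepancy of $f'$).** If $\hat\alpha\le\alpha_0$, then (2.4) gives $\hat D(f)\le\gamma_*\alpha_0\|h\|$, because $\alpha/(t+\alpha)$ is non-decreasing in $\alpha$.

The function $y=\beta-\mathbf 1$ is orthogonal to the constants. By (5.6),

$$D(\mathbf 1)=\|J_p^*y\|\le\sqrt\lambda\,\|y\|_2\le\rho.$$

Hence $\mathbb E\,\hat D(\mathbf 1)\le\rho+\varepsilon\le2\rho$. With (B.1), we obtain

$$\hat{\mathcal D}_*(f')\le\big(C\gamma_*A_1^{s+1/2}+2\big)\rho. \tag{B.2}$$

**Step 2 (Population discrepancy of $f'$).** Since $D(f)=\|L^{1/2}(\beta-f)\|_2$, (5.6) gives

$$\|y\|_2^2=\langle y,\beta-f\rangle_2+\langle J_p^*y,f\rangle\le\|y\|_2\big(2\lambda^{-1/2}D(f)+\sqrt\lambda\,\|f\|\big).$$

Thus $D(\mathbf 1)\le2D(f)+\lambda\|f\|$. If $\hat\alpha>\alpha_0$, then $\|f\|\le\gamma_*\|h\|$ by (2.4). In all cases, therefore, $D(f')\le2D(f)+\gamma_*\lambda\|h\|$. By (B.1),

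$$\mathcal D_*(f')\le2\mathcal D(f)+C\gamma_*A_1^{s-1/2}\rho.$$

The assumption $\theta>1$ implies $s<\frac12$. So we can fix $A_1$ such that the last term is at most $\rho/680$.

Suppose that $\mathcal D(f)\le\rho/1360$. Then $\mathcal D_*(f')\le\rho/340$, and (5.7) applies to $f'$. Together with (B.2), it yields

$$d^{1+1/\theta}\le6\big(C\gamma_*A_1^{s+1/2}+3\big)N.$$

But $d^{1+1/\theta}\ge A_2N$, so this is impossible if $A_2$ is large enough. Hence $\mathcal D(f)>\rho/1360\ge cN^{-1/(1+\theta)}$. ∎
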